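# Learning Boolean Combinations of Quantified Queries by Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn database queries from examples typically assume that the quantified conditions in a query are combined in a fixed way, such as one conjunction or one union. We show that the conditions and the way they are combined can be learned together. Decision trees whose nodes are connected conjunctive queries are exactly learnable, in deterministic polynomial time, from membership and equivalence questions. More generally, every Boolean combination of such queries is learnable in time polynomial in their length and in its combined DNF and CNF size. There is no bound on arity, treewidth or the number of variables, and no NP oracle is used. We apply the method to first-order logical decision trees, to arbitrary quantified Boolean queries over tuples with nulls, and to a class of nested queries with any number of quantifier alternations.

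## 1. Introduction

You are planning a dinner with a caterer. Consecutive courses must not share an ingredient. If anything is hot, you want a sweet wine somewhere on the menu, and otherwise you want no sweet wine at all. You have never put these rules into words, but you can judge any menu at a glance. The caterer finds your verdicts puzzling. Adding a sweet wine rescues one menu and ruins the next, and two menus you rejected become acceptable when combined. She knows neither which patterns you look for nor how you weigh them, and each seems impossible to discover without the other.

An example-driven query interface is in the caterer's position. Abouzied, Angluin, Papadimitriou, Hellerstein and Silberschatz [1] asked how much such an interface can learn about a quantified query. They observed that unrestricted queries need doubly exponentially many questions, and they gave efficient algorithms for two classes of conjunctions of quantified Horn expressions. They left open other query classes, deeper nesting and learning from random examples.

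Their counting argument does not rule out an algorithm that handles every query at a cost governed by its size. For ordinary Boolean functions, Bshouty [8] found such an algorithm, with size measured by decision trees. His learner is given the variables and can flip each one. In a quantified query the variables are themselves unknown subqueries. They may imply one another, and once joins are allowed there are infinitely many possibilities, which are NP-hard to evaluate. *Can we learn the subqueries and their Boolean combination at the same time?* This paper shows that we can.

### 1.1 Our contributions

The user labels objects that we show her, and she supplies a counterexample when we propose a wrong query. We prove the following.

1. Decision trees over connected conjunctive queries are exactly learnable in polynomial time. The same holds for any Boolean combination of such queries that has both a small DNF and a small CNF (Theorem 3.1). Random examples can replace the counterexamples, giving approximate learning (Corollary 3.8).
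2. Every quantified Boolean query in the model of [1] is learnable in time polynomial in the size of the user's decision tree, if questions may contain nulls. Nulls are unnecessary when each proposition occurs with only one sign (Theorem 4.2).
3. If a class of predicates $\psi$ is learnable, so are decision trees over the conditions $\exists g\,\forall t\in g\;\psi(t)$. This construction can be repeated to any depth (Theorem 4.3).

Section 5 shows that membership questions alone cannot give these results, and that three natural relaxations are as hard as learning general DNF formulas.

## 2. Preliminaries

As in [1], a Boolean query classifies each object as an *answer* (1) or a *non-answer* (0). Our objects are arbitrary relational structures.

**Definition 2.1.** An **object** is a finite set of facts $R(a_1,\dots,a_j)$, where $R$ is a relation symbol of arity $j\ge 0$. Its **elements** are the values that occur in its facts.

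**Definition 2.2.** A **conjunctive query** is a conjunction of relational atoms, without constants, in which all variables are existentially quantified. It is **connected** if it has at least one atom and its atoms cannot be split into two nonempty parts with no variable in common.

We identify a conjunctive query with the object formed by its atoms. It holds on $x$ exactly when it has a *homomorphism* to $x$, that is, a map of elements that sends facts to facts [13].

### 2.1 Tests, cells and decision trees

The target query $q$ is a Boolean combination of unknown connected conjunctive queries $\varphi_1,\dots,\varphi_k$, with $k\geq 1$. We call them **tests**. Let $s$ be their total length in symbols, and let $\tau(x)$ be the set of tests that hold on $x$. The label $q(x)$ depends only on $\tau(x)$.

**Definition 2.3.** A **cell** is the set of objects that satisfy some conjunction of tests and negated tests. A **cell cover** of $q$ is a collection of cells, on each of which $q$ is constant, that together contain all objects.

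We fix a cell cover and write $m$ for its size. From now on, "cell" means a member of this cover. A decision tree with $m$ leaves gives a cover of size $m$. So do a DNF and a CNF for $q$ with $m$ terms and clauses in total. Every Boolean combination of conjunctive queries fits this framework for some $m\le 2^k$, because we can take the connected components as tests.

The dinner query is $\neg\varphi_1\wedge(\varphi_2\leftrightarrow\varphi_3)$, a decision tree with five leaves, where

$$
\begin{aligned}
\varphi_1&=\exists u,v,i\;\ \mathrm{Next}(u,v)\wedge \mathrm{Uses}(u,i)\wedge \mathrm{Uses}(v,i),\\
\varphi_2&=\exists u,i\;\ \mathrm{Uses}(u,i)\wedge \mathrm{Hot}(i),\\
\varphi_3&=\exists u,w\;\ \mathrm{Wine}(u,w)\wedge \mathrm{Sweet}(w).
\end{aligned}
$$

### 2.2 Combining objects

The **sum** $x\sqcup y$ is the union of $x$ and $y$ after their elements are renamed apart. The **product** $x\sqcap y$ contains $R((a_1,b_1),\dots,(a_j,b_j))$ whenever $R(a_1,\dots,a_j)\in x$ and $R(b_1,\dots,b_j)\in y$. Both are computable in polynomial time, and

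$$
\tau(x\sqcup y)=\tau(x)\cup\tau(y),\qquad
\tau(x\sqcap y)=\tau(x)\cap\tau(y),\qquad
\tau(\emptyset)=\emptyset. \tag{1}
$$

These identities are standard [16]. The image of a connected query lies within one side of a sum, and a homomorphism into a product is a pair of homomorphisms into the factors.

The **median** of three objects is

$$\operatorname{med}(x,y,z)=(x\sqcap y)\sqcup(y\sqcap z)\sqcup(x\sqcap z).$$

**Lemma 2.1.** *On $\operatorname{med}(x,y,z)$, each test takes the majority of its values on $x,y,z$. If two of the three objects lie in a cell, so does their median.*

*Proof:* The first claim follows from (1). Each test or negated test that defines the cell holds on two of the objects, and hence on the median. ∎

### 2.3 Learning with membership and equivalence questions

We use Angluin's model [2]. A **membership question** presents an object $x$ and receives $q(x)$. An **equivalence question** presents a query $h$. The user either accepts $h$ as equivalent to $q$ or returns any object $x$ with $h(x)\ne q(x)$.

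Let $L$ be the size of the largest counterexample received so far. A learner runs in *polynomial time* if, at every moment, the time it has used is polynomial in the size of the target and in $L$. Hypotheses need not be decision trees.

## 3. Query Learning

**Theorem 3.1.** *Let $q$ be a Boolean combination of $k$ connected conjunctive queries of total length $s$, and let $q$ have a cell cover of size $m$. A deterministic algorithm learns $q$ exactly, from membership questions and $O(k^2(m^2+s))$ equivalence questions, in time polynomial in $s$, $m$ and $L$. It need not know $k$, $s$ or $m$. Its output is a depth-three Boolean formula over at most $k$ conjunctive queries, each of length at most $s$.*

The proof divides learning into four tasks. We obtain access to the value of one hidden test (§3.1). We find out when another test is needed (§3.2). We learn how the tests are combined (§3.3). Finally, we find conjunctive queries that express them (§3.4).

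### 3.1 Learning to evaluate a hidden test

**Definition 3.1.** A **probe** is a pair of objects $(r,c)$ with $q(r)\ne q(r\sqcup c)$. We call $r$ its **context** and $c$ its **witness**. Its **candidates** are the tests in $\tau(c)\setminus\tau(r)$.

Every probe has a candidate, since otherwise $\tau(r\sqcup c)=\tau(r)$. It may have many, and the learner cannot see them. The procedure Read makes the probe behave like a single test. Whenever its candidates disagree about an object, Read keeps candidates from only one side.

```
Algorithm 1: Read((r,c), y)
    d ← c ⊓ y
    if q(r ⊔ d) = q(r):
        r ← r ⊔ d
        return 0
    else:
        c ← d
        Trim(r,c)
        return 1
```

The procedure **Trim** deletes one fact at a time from $c$, provided that the pair remains a probe. It stops when no single fact can be deleted. Until §3.4, we use only the identities (1) and the following property:

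> **(T)** Trim turns a probe into a probe. It removes nothing from $\tau(r)$ and adds nothing to $\tau(c)$.

**Lemma 3.2.** *Read preserves the probe property. It adds no candidates and adds nothing to $\tau(c)$. If it returns the bit $v$, then every remaining candidate has value $v$ on $y$. If $v=1$, then afterwards $\tau(c)\subseteq\tau(y)$.*

*Proof:* By (1), $\tau(d)=\tau(c)\cap\tau(y)$.

In the first branch, $\tau(r\sqcup d\sqcup c)=\tau(r\sqcup c)$. Hence

$$q(r\sqcup d\sqcup c)=q(r\sqcup c)\ne q(r)=q(r\sqcup d),$$

and $(r\sqcup d,c)$ is a probe. Its candidates are the old candidates that fail on $y$.

In the second branch, $(r,d)$ is a probe by the outcome of the question. Its candidates are the old candidates that hold on $y$, and $\tau(d)\subseteq\tau(y)$. Property (T) gives the rest. ∎

For the dinner query, let $r$ be empty and let $c$ satisfy exactly $\varphi_1$ and $\varphi_2$. This is a probe with two candidates. If we read a menu that satisfies only $\varphi_2$, the probe returns 1. From then on it evaluates $\varphi_2$ on every menu, although we do not yet have a formula for $\varphi_2$.

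### 3.2 Learning when a test is missing

The learner maintains probes $(r_1,c_1),\dots,(r_\ell,c_\ell)$, starting with none.

**Definition 3.2.** An object $y$ has **signature** $\operatorname{sig}(y)=(v_1,\dots,v_\ell)$ if, for each $j$, every candidate of probe $j$ has value $v_j$ on $y$. A **collision** is a pair of objects with the same signature and different labels.

Reading an object with every probe gives it a signature and tells us what that signature is. Candidate sets only shrink and never become empty, so the signature stays the same until a probe is added. By Lemma 2.1, if three objects have signatures, then their median has the coordinatewise majority as its signature.

New probes come from collisions. Given a collision $x,y$, ask for $q(x\sqcup y)$. It differs from one of the two labels, say from $q(x)$. Add the probe $(x,y)$ and trim it.

**Lemma 3.3.** *The candidate sets of the probes are pairwise disjoint. In particular, at most $k$ probes are ever created.*

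*Proof:* A candidate of the new probe holds on $y$ and fails on $x$. A candidate of an older probe has the same value on both, because they have the same signature. So the new set is disjoint from the old sets, and later shrinking preserves this. Each set is a nonempty subset of the $k$ tests. ∎

Repeated medians would produce exponentially large objects. To prevent this, we rebuild each object from the witnesses.

```
Algorithm 2: Compress(y)
    for j = 1,…,ℓ:  v_j ← Read((r_j,c_j), y)
    y* ← the sum of the current witnesses c_j with v_j = 1
    if q(y*) ≠ q(y):  report the collision (y, y*)
    return y*
```

**Lemma 3.4.** *Both $y$ and $y^*$ have signature $(v_1,\dots,v_\ell)$. Thus Compress either reports a valid collision or returns an object with the signature and label of $y$.*

*Proof:* The claim for $y$ is Lemma 3.2. That lemma also gives $\tau(c_j)\subseteq\tau(y)$ whenever $v_j=1$, so $\tau(y^*)\subseteq\tau(y)$. If $v_j=0$, the candidates of probe $j$ fail on $y$ and therefore on $y^*$. If $v_j=1$, they hold on $c_j$ and therefore on $y^*$. ∎

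### 3.3 Learning the Boolean structure

A **phase** is a period in which no probe is added. During a phase the learner keeps a set of non-answers called **anchors**. For each anchor $a$, it keeps a list $B_a$ of answers.

For a bit vector $v$, let $\Delta_a(v)$ be the set of coordinates where $v$ differs from $\operatorname{sig}(a)$. We abbreviate $\Delta_a(\operatorname{sig}(x))$ to $\Delta_a(x)$. Taking majorities gives

$$\Delta_a(\operatorname{med}(a,b,x))=\Delta_a(b)\cap\Delta_a(x). \tag{2}$$

The learner predicts labels from signatures with a formula of the kind introduced by Bshouty [8]:

$$H(v)=\bigwedge_{a}\ \bigvee_{b\in B_a}\big[\Delta_a(b)\subseteq\Delta_a(v)\big].$$

Each bracket is a conjunction of literals in $v$. With no anchors, $H$ is identically 1.

Bshouty's algorithm improves such a formula by flipping single coordinates. We cannot do that, since the resulting vector may not be the signature of any object. Also, while tests are missing, the label need not be a function of the signature. Algorithm 3 uses medians to handle both difficulties.

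```
Algorithm 3: Update(x)
 1  x ← Compress(x)
 2  if H(sig(x)) = q(x):  return
 3  if q(x) = 0:
 4      for each anchor a:
 5          choose b in B_a with Δ_a(b) ⊆ Δ_a(x)
 6          if q(med(a,b,x)) = 0:  report the collision (med(a,b,x), b)
 7      make x an anchor, with B_x empty
 8  else:
 9      choose an anchor a such that no b in B_a has Δ_a(b) ⊆ Δ_a(x)
10      while some b in B_a has Δ_a(x) ⊈ Δ_a(b) and q(med(a,b,x)) = 1:
11          x ← Compress(med(a,b,x))
12      append x to B_a
```

Any reported collision, including one inside Compress, ends both the call and the phase. The learner then adds a probe as in §3.2 and discards all anchors and lists. It keeps the old probes. We say that a call is a **correction** if it reports a collision or gets past line 2.

**Lemma 3.5.** *Any sequence of calls to Update contains $O(k^2m^2)$ corrections, even if other calls to Read occur between them. Each call makes $O(k^2)$ calls to Read and at most one further call to Trim. Outside these, it asks $O(k^2m)$ membership questions.*

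*Proof:* We first check that the steps are valid. At line 5 we have $H(\operatorname{sig}(x))=1$, and at line 9 we have $H(\operatorname{sig}(x))=0$, so the required choices exist. By (2), the median in line 6 has the signature of the answer $b$. If it is a non-answer, the pair is a collision.

By (2) and Lemma 3.4, each completed execution of line 11 keeps $x$ an answer and strictly shrinks $\Delta_a(x)$. Hence the loop completes at most $\ell\le k$ iterations.

*A phase has at most $m$ anchors.* Suppose the non-answer $x$ shares a cell with an anchor $a$. By Lemma 2.1, $\operatorname{med}(a,b,x)$ lies in that cell and is a non-answer. The call therefore reports a collision before line 7. So no cell contains two anchors.

*Each list has at most $m(k+1)$ entries.* Suppose line 12 appends $x$, and an earlier entry $b\in B_a$ shares a cell with $x$. By Lemma 2.1, $\operatorname{med}(a,b,x)$ is an answer. Since the loop has ended, $\Delta_a(x)\subseteq\Delta_a(b)$. The inclusion is strict: $\Delta_a(b)\subseteq\Delta_a(x)$ was false at line 9, and $\Delta_a(x)$ has only shrunk since. The entries of $B_a$ in any one cell thus give a strictly decreasing chain of subsets of $\{1,\dots,\ell\}$. Such a chain has at most $k+1$ members.

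Every correction adds a probe, an anchor or a list entry. By Lemma 3.3 there are at most $k+1$ phases, so the number of corrections is at most

$$k+(k+1)\big(m+m^2(k+1)\big)=O(k^2m^2).$$

Finally, one call runs Compress $O(k)$ times. It either scans the anchors once or scans one list at most $k+1$ times. This gives the remaining bounds. ∎

### 3.4 Learning the conjunctive queries

The learner regards each witness as a conjunctive query and proposes

$$h=H(c_1,\dots,c_\ell).$$

On a counterexample $x$, it calls Update$(x)$ and proposes again. This is the whole algorithm.

The learner never evaluates a witness on an object, which is NP-hard in general. We show that the probes do this for it, except on a bounded number of occasions.

When Read returns 1, it replaces a witness $c$ by a subset $c'$ of $c\sqcap y$. The two projections are homomorphisms $c'\to c$ and $c'\to y$. We call the replacement a **refinement** if the first projection is not an isomorphism. This can be checked in polynomial time, because the map is given explicitly.

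**Lemma 3.6.** *Every trimmed witness has length at most $s$, and each of its facts lies in a homomorphic image of a test. At most $k^2(s+1)$ refinements occur in total.*

*Proof:* Consider a probe $(r,c)$ just after trimming, with candidate set $\sigma$. For every fact $e\in c$,

$$q(r\sqcup(c\setminus\{e\}))=q(r)\ne q(r\sqcup c).$$

Some test therefore holds on $r\sqcup c$ and fails on $r\sqcup(c\setminus\{e\})$. By (1), it belongs to $\sigma$. We have shown:

$$\text{for every } e\in c,\text{ some test in }\sigma\text{ fails on }c\setminus\{e\}. \tag{3}$$

Choose one homomorphism into $c$ for each test in $\sigma$. By (3), their images cover all facts of $c$. Hence $c$ has length at most $s$, and in particular at most $s$ elements.

Let $c'$ be the next trimmed witness of this probe. Let $\sigma'\subseteq\sigma$ be the candidate set at that time, and let $\pi:c'\to c$ be the projection. Suppose $\sigma'=\sigma$. Every test in $\sigma$ maps to $c'$, and hence to the image $\pi(c')$. By (3), that image is all of $c$. So $\pi$ is onto both the facts and the elements of $c$. If it is also injective on elements, it is an isomorphism. Otherwise $c'$ has more elements than $c$.

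Thus at most $s$ refinements occur while the candidate set stays the same. A probe has at most $k$ successive candidate sets, so it has at most $k(s+1)$ refinements. There are at most $k$ probes. ∎

A call to Update is **quiet** if it is not a correction and makes no refinement.

**Lemma 3.7.** *If Update$(x)$ is quiet, then $h(x)=q(x)$, and the call leaves $h$ unchanged up to renaming variables.*

*Proof:* Let $v$ be the signature read in line 1. Each witness is unchanged up to isomorphism, and $H$ is unchanged.

If $v_j=1$, the second projection maps the new witness to $x$, so the query $c_j$ holds on $x$. If $v_j=0$, take a remaining candidate of probe $j$. It maps to $c_j$ but not to $x$, so $c_j$ cannot map to $x$.

Therefore $h(x)=H(v)$. There was no collision and the call returned at line 2, so $H(v)=q(x)$. ∎

*Proof of Theorem 3.1:* By Lemma 3.7, every counterexample causes a correction or a refinement. By Lemmas 3.5 and 3.6, there are $O(k^2(m^2+s))$ counterexamples. The user must then accept the hypothesis.

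It remains to bound the sizes of the objects involved. Stored objects are sums of at most $k$ trimmed witnesses, so they have length at most $ks$. Every object that is read or that takes part in a collision is one of three kinds: a counterexample, such a sum, or a median of three such sums. All have polynomial size.

A context starts as one of these objects. Each Read adds to it at most one product of a trimmed witness with the object being read. There are polynomially many calls to Read, so contexts also have polynomial size. Trim asks at most quadratically many questions in the number of facts it receives. All other steps build sums and products or compare bit vectors. We rename elements to small integers as we go. The total time is polynomial at every stage. ∎

**First-order logical decision trees.** Theorem 3.1 applies to the trees of Blockeel and De Raedt [6], which are widely used in relational learning. Consider such a tree with no function symbols, constants or background theory, in which each node adds one atom or a connected conjunction of atoms $\alpha$.

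The node asks whether $\Gamma\wedge\alpha$ has a satisfying assignment in the object. Here $\Gamma$ is the conjunction of the ancestors at which the path took the "yes" branch, and $\Gamma$ may share variables with $\alpha$. Exactly one component of $\Gamma\wedge\alpha$ contains $\alpha$. The others are components of $\Gamma$, which hold on every object that reaches the node. So the node can be replaced by one connected test, and these trees are learnable in polynomial time.

### 3.5 Learning from random examples

**Corollary 3.8.** *For any distribution on objects, the queries of Theorem 3.1 can be learned to error $\varepsilon$, with probability at least $1-\delta$, from random examples and membership questions. The time is polynomial in $s$, $m$, $1/\varepsilon$, $\log(1/\delta)$ and the size of the largest example drawn.*

*Proof:* We adapt the conversion of [2] so that it never evaluates $h$. In round $i$, call Update on fresh random examples. At the first call that is not quiet, start round $i+1$. If $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ consecutive calls are quiet, output $h$.

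By Lemma 3.7, a hypothesis with error greater than $\varepsilon$ survives round $i$ with probability at most $\delta/2^i$. These probabilities sum to at most $\delta$. There are $O(k^2(m^2+s))$ rounds, and the size bounds in the proof of Theorem 3.1 still apply. ∎

## 4. Learning over Nested Relations

The algorithm builds all its questions from counterexamples and the empty object, using sums, products and deletions of facts. So it never leaves a class of objects that contains these and is closed under the three operations. We use this to specialize it to nested data.

### 4.1 Learning with existential nesting

A nested object has set-valued attributes. Their members are tuples, which have propositions and may have set-valued attributes of their own. A **tree test** has the form $\exists t\in A\,(\cdots)$, where $A$ is an attribute and the body is a conjunction of propositions of $t$ and tree tests on attributes of $t$.

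**Corollary 4.1.** *Decision trees over tree tests are learnable in polynomial time at unbounded nesting depth. All membership questions are nested objects, and all hypotheses can be evaluated in polynomial time.*

*Proof:* Use one element for each tuple occurrence, and distinct relation symbols for distinct positions in the schema. Record a true proposition by a unary fact. Record the membership of $t$ in a top-level attribute by $A(t)$, and its membership in an attribute of $u$ by $A(u,t)$. Tree tests become connected conjunctive queries.

The encodings are well typed, and each element has at most one fact that records its membership. Sums, products and deletions preserve both properties. To present such an object to the user, discard the elements that cannot be reached from a top-level attribute. This leaves a nested object and changes no tree test. So Theorem 3.1 applies.

By Lemma 3.6, every element of a trimmed witness is reachable in this sense. Each witness is therefore a conjunction of tree tests, which can be evaluated bottom-up. ∎

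### 4.2 Learning quantified Boolean queries

In [1], an object is a set of tuples over $n$ propositions. A **literal test** is $\exists t\,T(t)$, where $T$ is a conjunction of propositions and negated propositions.

Every one of the $2^{2^{2^n}}$ Boolean queries is a decision tree over literal tests, since such tests can ask which tuples are present. The Horn expression $\forall t\,(B\to p)$ is the negation of $\exists t\,(B\wedge\neg p)$. A qhorn query with $j$ expressions, together with its guarantee clauses, is a tree with at most $2j+1$ leaves.

We call a tree **unate** if each proposition occurs with only one sign throughout its tests. The tree may still branch on the tests in any way. We also consider tuples with **nulls**. As in SQL's `EXISTS`, a null proposition satisfies neither of its literals, and the user labels an object by evaluating her tree under this rule.

**Theorem 4.2.** *A decision tree with $m$ leaves over literal tests is learnable in time polynomial in $n$, $m$ and $L$ in each of the following cases:*

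1. *questions may contain nulls;*
2. *the tree is unate, even if the signs are unknown and nulls are forbidden.*

*Proof:* For case 1, use separate unary relations for "$p$ is true" and "$p$ is false". Sums, products and deletions preserve the property that no element belongs to both. An element that belongs to neither is shown with a null. Apply Corollary 4.1.

For case 2, suppose first that the signs are known. Treat the literal that occurs as the proposition, and apply Corollary 4.1.

To find the signs, keep a set $K$ of propositions whose signs are known, initially empty. Let $\rho(x)$ be $x$ with all propositions outside $K$ set to false. Then $q\circ\rho$ is a unate tree over $K$ with at most $m$ leaves. Run the learner on $q\circ\rho$ and submit its hypotheses to the user. If a counterexample $x$ has $q(x)=q(\rho(x))$, pass it to the learner.

Otherwise, change $x$ into $\rho(x)$ one bit of one tuple at a time, asking for each label. This finds a set $S$ and tuples $t,t'$ that differ only in one proposition $p\notin K$, with

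$$q(S\cup\{t\})\ne q(S\cup\{t'\}).$$

So $p$ occurs in a test. By unateness, the tuple that satisfies the occurring literal passes every test that the other tuple passes. Hence $q(S\cup\{t,t'\})$ equals the label obtained by adding that tuple alone. One question therefore reveals the sign of $p$. Add $p$ to $K$ and restart. There are at most $n$ restarts. ∎

Case 2 includes qhorn-1. In the presence of $\forall t\,(B\to p)$, the guarantee clause $\exists t\,(B\wedge p)$ is equivalent to $\exists t\,B$, so universal heads need occur only negatively. Case 2 also includes any decision tree over universal Horn expressions in which no proposition serves as both a head and a body variable. It places no limit on the number of bodies per head, the *causal density* of [1].

### 4.3 Learning with alternating quantifiers

Let $\mathcal C$ be a class of predicates on some domain of **items**. Assume that $\mathcal C$ is learnable in polynomial time from membership and equivalence questions, with hypotheses that can be evaluated in polynomial time. Horn formulas [3] and propositional decision trees [8] are examples. Parameters of the item domain, such as $n$, count toward the size of the target.

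A **group** is a finite set of items, and an object is now a finite set of groups. For $\psi\in\mathcal C$, define the test

$$E_\psi(x)\;=\;\exists g\in x\ \forall t\in g\ \ \psi(t).$$

Its negation says that every group contains an item that fails $\psi$. Let $\operatorname{Tree}(\mathcal C)$ be the class of decision trees over these tests. Its objects can serve as the items of a further level. Put $\mathcal C_0=\mathcal C$ and $\mathcal C_{d+1}=\operatorname{Tree}(\mathcal C_d)$. The size of a query in $\mathcal C_d$ is the total written size of all its trees and base predicates.

**Theorem 4.3.** *The class $\mathcal C_d$ is learnable with a number of questions bounded by a polynomial in the query size and $L$. The polynomial does not depend on $d$. The time has such a bound too if repeated sub-objects and subqueries are shared by reference. Without sharing, the time is polynomial for each fixed $d$.*

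*Proof:* We first construct a learner for $\operatorname{Tree}(\mathcal C)$. Define

$$x\sqcup y=x\cup y,\qquad x\sqcap y=\{g\cup g' : g\in x,\ g'\in y\}.$$

All items of $g\cup g'$ satisfy $\psi$ exactly when all items of both groups do. So the identities (1) hold for the tests $E_\psi$.

Redefine Trim as follows. Go through the groups $g$ of $c$. If $q(r\cup\{g\})=q(r)$, add $g$ to $r$. Otherwise set $c=\{g\}$ and stop. The second case must occur, since $q(r\cup c)\ne q(r)$ at the start. This procedure satisfies (T), so Lemmas 3.2–3.5 apply. If $c$ is already a single group, Trim needs no question.

*Learning the inner predicates.* Start one copy of the learner for $\mathcal C$ with each new probe. When the copy asks about an item $t$, read $\{\{t\}\}$ with its probe and return the resulting bit. When copy $j$ proposes a hypothesis $h_j$, suspend it. Once all copies are suspended, propose

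$$h=H(E_{h_1},\dots,E_{h_\ell}).$$

Given a counterexample $x$, read $\{\{t\}\}$ with every probe, for every item $t$ in $x$. If some probe $j$ disagrees with $h_j$ on some $t$, choose one such pair and give $t$ to copy $j$ as a counterexample.

Otherwise, for every candidate $E_\psi$ of probe $j$, the predicates $\psi$ and $h_j$ agree on all items of $x$. Then $x$ has signature $(E_{h_1}(x),\dots,E_{h_\ell}(x))$, and $H(\operatorname{sig}(x))=h(x)\ne q(x)$. We call Update$(x)$, which must be a correction.

*Counting questions.* Stop the run at any moment, and choose one current candidate $E_\psi$ for each probe. Since $E_\psi(\{\{t\}\})=\psi(t)$, Lemma 3.2 shows that everything its copy has been told is correct for the target $\psi$. The copy therefore obeys its bounds for that target. By Lemma 3.3, the chosen candidates are distinct.

Let $e(\cdot)$ and $u(\cdot)$ be the worst-case numbers of counterexamples and membership questions for a target, when counterexamples have size at most $L$. For a tree $q$ with $m$ leaves and tests $E_{\psi_1},\dots,E_{\psi_k}$, Lemma 3.5 gives

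$$e(q)\le\sum_{i=1}^k e(\psi_i)+O(k^2m^2). \tag{4}$$

A trimmed witness has one group. So a compressed object has at most $k$ groups, and a median of three of them has at most $3k^2$. Each Read or Trim thus asks $O(L+k^2)$ questions. Reading $\{\{t\}\}$ asks exactly one, because the product is a single group and the label of the context is already known. Therefore

$$u(q)\le\sum_{i=1}^k u(\psi_i)+e(q)\cdot\operatorname{poly}(k,m,L). \tag{5}$$

Now apply the construction recursively. Counterexamples passed downward are sub-objects, so the same $L$ serves at every level. The sums in (4) and (5) have coefficient one. Unfolding them gives one polynomial term for each tree and each base predicate in the query. Both totals are thus polynomial, independently of $d$.

*Counting time.* Choosing candidates from the top down assigns the learners to distinct subqueries of the target. So there are no more learners than the size of the query.

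A learner above the base level handles only items that occur in its counterexamples or in the questions of its copies. There are polynomially many of these, and each group is a set of references to them. A context starts with $O(L+k^2)$ groups and gains $O(L+k^2)$ more per Read. Hence all shared objects have polynomial size. Shared hypotheses also have polynomial size, and they can be evaluated by computing each subquery once on each sub-object. The total time is polynomial.

Expanding all references raises these sizes to a power $O(d)$, which proves the last claim. ∎

## 5. Limits of Learning

Membership questions alone cannot give Theorem 3.1. Over $n$ relations of arity zero, each query that accepts a single object is a tree with $n+1$ leaves. An adversary who keeps responding "non-answer" forces $2^n-1$ questions [2].

Several of our other assumptions are tied to the problem of learning DNF formulas. Under cryptographic assumptions, that problem has no polynomial-time solution, even with membership questions [4, 14].

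**Proposition 5.1.** *Suppose one of the following classes is learnable in polynomial time from membership and equivalence questions, with hypotheses that can be evaluated in polynomial time. Then so are all DNF formulas.*

1. *DNF formulas over connected conjunctive queries, with no bound on CNF size.*
2. *Decision trees over literal tests, without nulls or unateness.*
3. *Decision trees whose tests are arbitrary unions of conjunctive queries.*

*Proof:* Let $D=T_1\vee\dots\vee T_j$ be a DNF on $n$ variables. In each case we give a query $q$ of polynomial size and an encoding $\eta$ of assignments, with $q(\eta(t))=D(t)$.

In case 1, use one relation of arity zero for each variable, and take $q=D$.

In case 2, take $q=\bigvee_i\exists t\,T_i(t)$, a tree with $j+1$ leaves, and $\eta(t)=\{t\}$. The label of a set is the disjunction of the values of $D$ on its tuples.

In case 3, use relations $P_i,N_i$ of arity zero for the two literals of variable $i$, and encode an assignment by its true literals. The tree first rejects if $\bigvee_i(P_i\wedge N_i)$ holds. It next tests each $P_i\vee N_i$ and rejects if one fails. Only encodings of assignments remain. Its last test is $D$, with literals replaced by their relations.

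In all three cases, membership questions about $q$ can be answered by membership questions about $D$. When the learner proposes $h$, propose $h\circ\eta$ for $D$. If it is accepted, we are done. Otherwise a counterexample $t$ gives the counterexample $\eta(t)$ for $h$. ∎

Case 2 contrasts with Theorem 4.3. Trees over the tests $\exists t\,T(t)$ are as hard as DNF, but trees over $\exists g\,\forall t\in g\;T(t)$ are learnable. The extra level lets the learner ask whether several tuples satisfy the *same* hidden conjunction.

## 6. Related Work

**Learning Boolean formulas.** Bshouty [8] learned Boolean functions in time polynomial in their combined DNF and CNF size. That result is the arity-zero case of Theorem 3.1, and we take the anchors and the form of $H$ from his monotone theory. We replace its coordinate walks by medians and collisions, which work when the coordinates are unknown and dependent.

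Combining a counterexample with stored examples goes back to Angluin, Frazier and Pitt [3]. Restarting when a relevant attribute is discovered is due to Blum, Hellerstein and Littlestone [7], whose attributes are visible in each example. Argyros and D'Antoni [5] run copies of a predicate learner inside a learner for symbolic automata, as we do in §4.3. Their cost depends on the number of automaton states, which can be $2^k$ for a conjunction of $k$ existential tests.

**Learning database queries.** The closest relational result is that of ten Cate, Dalmau and Kolaitis [10], whose algorithm for schema mappings learns unions of conjunctive queries from membership and equivalence questions. Lemma 3.6 adapts their argument that minimized products grow toward the target. Their targets are monotone, and our candidate sets allow the argument to be used for non-monotone ones. Their result permits free variables and disconnected queries, so it is not contained in ours.

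Ten Cate, Funk, Jung and Lutz [11] showed that unions of conjunctive queries are PAC learnable with membership questions and no NP oracle. Corollary 3.8 gives the same guarantee for a class closed under negation. Khardon [17] learns function-free Horn expressions, with a running time exponential in the number of variables per clause. We know of no earlier polynomial-time exact learner for decision trees over connected conjunctive queries, or for first-order logical decision trees with an unbounded number of variables.

**Membership questions alone.** Abouzied et al. [1] and ten Cate and Dalmau [9] learn narrower classes without any counterexamples. Ten Cate, Koudijs and Ozaki [12] study when concepts with nested quantifiers are determined by finitely many labeled examples, which that form of learning requires. Our results use the stronger model, and Section 5 shows that membership questions alone would not suffice.

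## 7. Conclusion & Future Work

A learner can recover both the quantified conditions in a query and the decision tree that combines them, in polynomial time. The Boolean part of the method needs only two operations on examples, one that takes the disjunction of every hidden test and one that takes the conjunction. Sums and products supply them for queries with joins. Unions at two levels supply them for alternating quantifiers.

Three questions remain open. The first is whether tests can be disconnected conjunctive queries without first being split into components, which can enlarge the tree exponentially. This would include learning monotone term decision lists [15]. The second is whether the theorem extends to queries with free variables. There, gluing two objects at their answer tuples can create new matches, so (1) fails. The third is whether decision trees over unrestricted quantified Horn expressions can be learned on single-level objects without nulls.
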